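# The Price of a Drifting Constraint Matrix in Doubly Smoothed Multiuser Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Double smoothing regularizes a time-varying multiuser program in the primal and dual variables, with weights $\nu$ and $\epsilon$, so that a gradient method can follow the regularized optimizer up to an error floor. We ask how small the primal floor can be for affine constraints, given a fixed number $q\ge3$ of gradients of the current Lagrangian per time step. Let the constraint matrix have norm at most $M$. Let the optimizer, the constraint values at the optimizer, and the matrix move by at most $\delta_x$, $\delta_d$, and $\delta_A$ per step. Put $(K,\gamma,B)=(M,\delta_d/\delta_x,\delta_A)/\sqrt{\nu\epsilon}$. For linear costs, $K,\gamma\ge1$ and $B>0$, we prove that the best dimension-free floor has order
$$\delta_x\,K\min\{K,\ \sqrt\gamma,\ 1+KB\}.$$
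The lower bound covers randomized and centralized algorithms. In particular, without a bound on $\delta_d$, a matrix drift of $\sqrt{\nu\epsilon}$ already rules out acceleration. For smooth convex costs we give bounds that match unless the matrix is almost constant.

## I. INTRODUCTION

Consider $N$ users who, at each time $k$, face the convex program
$$\underset{x_i\in X_i}{\text{minimize}}\quad f^k(x):=\sum_{i=1}^N f_i^k(x_i)+c^k(x)\qquad\text{subject to}\quad d^k(x):=\tilde A_kx-\tilde b_k\le0. \tag{1}$$
The costs $f_i^k$ are private, while $c^k$ and the $m$ constraints couple the users. Simonetto and Leus [1] showed that the doubly regularized primal-dual method of [2] tracks the regularized optimizer. They assume that this optimizer moves slowly, and they add a new assumption: the constraint values at the optimizer also move slowly. They close by proposing Nesterov-type methods, which accelerate double smoothing in the static case [3].

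In this paper, we determine what such methods can gain, and what the new assumption is worth. Both answers depend on a quantity that does not appear in [1], the drift of the matrix $\tilde A_k$.

Later work extended the guarantee of [1] to measurement feedback and to nonconvex problems [4], [5]. Tracking bounds for contractive algorithms appear in [6]. For unconstrained problems with condition number $\chi$, Madden, Becker, and Dall'Anese [7] proved a lower bound of order $\sqrt\chi\,\delta_x$ for methods that stay in the span of their gradients. They attained it by querying an old function for about $\sqrt\chi$ steps. For linear costs our problem has $\chi\le1+K^2$, so their bound corresponds to $K\delta_x$, whereas gradient descent gives $K^2\delta_x$. Particular accelerated methods have recently been analyzed under drifting Hessians, gossip matrices, and objectives [8]–[10]. We know of no matching upper and lower bounds in terms of the drift of the constraints.

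We prove such bounds for algorithms that use a fixed number $q\ge3$ of current gradients per step, assuming $K,\gamma\ge1$. For linear costs they have two consequences.

- If $\delta_d$ is unrestricted, the optimal floor has order $(K+K^2\min\{1,B\})\delta_x$. Full acceleration is possible exactly when $\delta_A=O(\nu\epsilon/M)$, and none is left at $\delta_A=\sqrt{\nu\epsilon}$.
- If $\delta_A$ is unrestricted, as in [1], and $\gamma\le K^2$, the order is $K\sqrt\gamma\,\delta_x$. For $\nu=\epsilon$, the bound of [1] has order $K^2\gamma\,\delta_x$. For the primal error, the factor $K^2\gamma$ can therefore be replaced by its square root, and by nothing smaller.

## II. ASSUMPTIONS AND PROBLEM STATEMENT

Norms are Euclidean or spectral. Fix $\nu,\epsilon>0$, let $X=\prod_iX_i$, and let $x^k$ be the primal part of the saddle point on $\mathcal Z=X\times\mathbb R^m_+$ of
$$\mathcal L^k(x,\lambda)=f^k(x)+\tfrac\nu2\|x\|^2+\lambda^\top d^k(x)-\tfrac\epsilon2\|\lambda\|^2 .$$

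*Assumption 1:* The sets $X_i$ are compact and convex, and each program has a Slater point. Each $f^k$ is convex on the whole space and has an $L$-Lipschitz gradient, where $L=0$ means linear costs. Moreover, $\|\tilde A_k\|\le M$.

*Assumption 2:* For positive $\delta_x,\delta_d,\delta_A$ and all $k$,
$$\|x^{k+1}-x^k\|\le\delta_x,\qquad\|d^{k+1}(x^{k+1})-d^k(x^k)\|\le\delta_d,\qquad\|\tilde A_{k+1}-\tilde A_k\|\le\delta_A .$$

The first two bounds are Assumption 5 of [1], in the Euclidean form used in its analysis. Thus our $\delta_d$ plays the role of $\sqrt m\,\delta_d$ there. The third bound is void when $\delta_A=2M$. Define
$$\kappa=1+\frac L\nu,\qquad K=\frac M{\sqrt{\nu\epsilon}},\qquad B=\frac{\delta_A}{\sqrt{\nu\epsilon}},\qquad\gamma=\frac{\delta_d}{\sqrt{\nu\epsilon}\,\delta_x}.$$

*Assumption 3:* The regularization is small enough that $K\ge1$ and $\gamma\ge1$.

A *$q$-query algorithm* knows $\mathcal Z$ and these constants. At time $k$ it announces $v(k)$ and then evaluates $\nabla\mathcal L^k$ at $q$ adaptively chosen points. Its memory, computation, and randomness are unrestricted. Its *floor* on an instance is $\limsup_k\|v(k)-x^k\|$. When coupled users are neighbors, a query costs one round of communication. The method of [1] has $q=1$. We seek bounds that hold in all dimensions.

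We rescale by setting $y=\sqrt{\epsilon/\nu}\,\lambda$, $(A_k,b_k)=(\tilde A_k,\tilde b_k)/\sqrt{\nu\epsilon}$, and $\varphi^k=f^k/\nu+\frac12\|\cdot\|^2$. A query then returns
$$F^k(x,y)=\big(\nabla\varphi^k(x)+A_k^\top y,\ \ y-A_kx+b_k\big).$$
Here $\varphi^k$ is 1-strongly convex and $\kappa$-smooth, $\|A_k\|\le K$, and $\|A_{k+1}-A_k\|\le B$. The saddle point $z^k=(x^k,y^k)$ has $y^k=[A_kx^k-b_k]_+$. Hence $\|y^{k+1}-y^k\|\le\gamma\delta_x$, as in [1, Proposition 1].

## III. TWO TRACKING ALGORITHMS

The first algorithm exploits the bound on $\delta_d$. It is the extragradient method [11], with stepsizes unbalanced according to the two drifts. We write $\mathrm P$ for projection.

**Algorithm 1** (for $\gamma\le K^2$). Let $\tau_1=4(\kappa+K\sqrt\gamma)$, $\tau_2=4K/\sqrt\gamma$, and $\Lambda=\operatorname{diag}(\tau_1I,\tau_2I)$. Start from any $\zeta(0)\in\mathcal Z$. At time $k$, announce the primal part of $\zeta(k)$ and compute
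$$w=\mathrm P_{\mathcal Z}[\zeta(k)-\Lambda^{-1}F^k(\zeta(k))],\qquad\zeta(k+1)=\mathrm P_{\mathcal Z}[\zeta(k)-\Lambda^{-1}F^k(w)].$$

The second algorithm exploits the bound on $\delta_A$. It runs an accelerated primal-dual iteration [12] in epochs, as [7], [9] do with other accelerated methods. The program seen at the start of an epoch cannot be queried again, so its gradients are estimated by adding up current gradient differences, in the manner of [13]. A restart test keeps the resulting error small. Let
$$W_t=\frac{t(t+1)}2,\qquad T=\max\Big\{1,\Big\lfloor\min\Big\{\frac K{\sqrt\kappa},\frac1{68B}\Big\}\Big\rfloor\Big\},\qquad\tau=8\Big(\frac{2K^2}T+\kappa T\Big).$$

**Algorithm 2** (one epoch, with time relabeled to start at 1). The input is $v_0\in X$ and a radius $R\ge\|v_0-x^1\|$. The first epoch uses $R=\operatorname{diam}X+\delta_x$. Announce $v_0$ throughout the epoch.

1) Set $\mu_0=0$, $p_0=\nabla\varphi^1(v_0)$, and $r_{-1}=r_0=A_1v_0-b_1$.

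2) At times $t=1,2,\dots$ compute
$$\begin{aligned}
\mu_t&=\big[W_{t-1}\mu_{t-1}+tr_{t-1}+(t-1)(r_{t-1}-r_{t-2})\big]_+/W_t,\\
p_t&=p_{t-1}+A_t^\top(\mu_t-\mu_{t-1}),\\
v_t&=\mathrm P_X\big[(2K^2v_{t-1}+t\kappa v_0-tp_t)/(2K^2+t\kappa)\big],\\
r_t&=r_{t-1}+A_t(v_t-v_{t-1}).
\end{aligned}$$

3) Put $\zeta_s=(v_s,\mu_s)$, $\bar\zeta_t=\sum_{s\le t}s\zeta_s/W_t$, and $V_t=\sum_{s\le t}s\|\zeta_s-\bar\zeta_t\|^2$. Stop at the first $t$ with $V_t\ge tTR^2$ or $t=T$.

4) Start the next epoch from
$$v^+=\frac{2K^2v_t+\kappa\sum_{s\le t}sv_s}{2K^2+\kappa W_t},\qquad R^+=\Big(1-\frac t\tau\Big)R+t\delta_x .$$

Queries to $F^t$ at $(v_{t-1},\mu_{t-1})$, $(v_{t-1},\mu_t)$, and $(v_t,\mu_t)$ supply everything needed. Both algorithms are distributed, except that the restart test needs a network-wide sum when $T>1$.

## IV. PROPERTIES OF THE ALGORITHMS

Assumptions 1–3 are in force throughout this section.

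*Proposition 1:* If $\gamma\le K^2$, Algorithm 1 has floor at most $12(\kappa+K\sqrt\gamma)\delta_x$.

*Proof:* We have $\tau_1\ge\tau_2\ge4$. In the norm $\|z\|_\Lambda^2=z^\top\Lambda z$, the map $\Lambda^{-1}F^k$ has Lipschitz constant at most $\max\{\kappa/\tau_1,1/\tau_2\}+K/\sqrt{\tau_1\tau_2}\le\frac12$. Also $\langle F^k(w),w-z^k\rangle\ge\|w-z^k\|^2$. With $e_k=\zeta(k)-z^k$, adding the two projection inequalities gives
$$\|\zeta(k+1)-z^k\|_\Lambda^2\le\|e_k\|_\Lambda^2-\tfrac34\|\zeta(k)-w\|_\Lambda^2-2\|w-z^k\|^2\le\|e_k\|_\Lambda^2-\|e_k\|^2 .$$
Let $\Psi_k=\|e_k\|_\Lambda^2-\frac12\|e_k\|^2$. Apply $(\tau_i-\frac12)\|a+b\|^2\le\tau_i\|a\|^2+2\tau_i^2\|b\|^2$ to each block, with $b$ the motion of the optimizer. Since $\tau_2\gamma\le\tau_1$,
$$\Psi_{k+1}\le\Psi_k-\tfrac12\|e_k\|^2+4\tau_1^2\delta_x^2 .$$
Finally, $\|v(k)-x^k\|^2\le\Psi_k/(\tau_1-\frac12)\le\|e_k\|^2$. The middle term therefore has limit superior at most $8\tau_1^2\delta_x^2$. ∎

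*Proposition 2:* Algorithm 2 has floor at most $(\tau+T)\delta_x$, whatever the value of $\delta_d$.

*Proof:* Consider an epoch of length $t$. Let $\Delta$ denote a backward difference, and put
$$\alpha_s=v_s-x^1,\quad\beta_s=\mu_s-y^1,\quad e_s=\|\zeta_s-z^1\|,\quad r^*=A_1x^1-b_1,\quad p^*=\nabla\varphi^1(v_0)+A_1^\top y^1 .$$

*Energy inequality.* Combine the projection inequalities for $\mu_s$ and $v_s$ with the optimality conditions of $z^1$. For $v_s$, use also that $\kappa I-\nabla\varphi^1$ is $(\kappa-1)$-Lipschitz. This gives
$$s\|\beta_s\|^2+W_s\|\beta_s\|^2-W_{s-1}\|\beta_{s-1}\|^2+W_{s-1}\|\Delta\mu_s\|^2\le2\langle s(r_s-r^*)-s\Delta r_s+(s-1)\Delta r_{s-1},\beta_s\rangle,$$
$$2K^2\big(\|\alpha_s\|^2-\|\alpha_{s-1}\|^2+\|\Delta v_s\|^2\big)+s(\kappa+1)\|\alpha_s\|^2-s(\kappa-1)R^2\le-2s\langle p_s-p^*,\alpha_s\rangle .$$
Sum both over $s=1,\dots,t$. The terms in $\Delta r$ add up to $-2t\langle\Delta r_t,\beta_t\rangle+2\sum_{s<t}s\langle\Delta r_s,\Delta\mu_{s+1}\rangle$. The left side absorbs them, because
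$$2s\|\Delta r_s\|\|u\|\le2K^2\|\Delta v_s\|^2+W_s\|u\|^2\quad\text{for every }u.$$
Put $Y=W_tR^2+\sum_{s\le t}se_s^2$. Convexity of the squared norm now yields
$$\|v^+-x^1\|^2\le R^2-\frac{Y-\mathcal E}{2K^2+\kappa W_t},\qquad\mathcal E=2\sum_{s\le t}s\big(\langle r_s-r^*,\beta_s\rangle-\langle p_s-p^*,\alpha_s\rangle\big).\tag{2}$$

*Drift error.* By induction,
$$r_s-r^*=A_s\alpha_s-\sum_{j=1}^{s-1}(A_{j+1}-A_j)\alpha_j,\qquad p_s-p^*=A_s^\top\beta_s-\sum_{j=1}^{s-1}(A_{j+1}-A_j)^\top\beta_j .$$
The leading terms cancel in $\mathcal E$. Since $\sum_sse_s\le\sqrt{W_tY}\le T\sqrt Y$, we obtain
$$\mathcal E\le2BT\sqrt Y\,\sum_{j=1}^{t-1}e_j.\tag{3}$$

*The restart test.* Let $Q=\max\{V_t,tTR^2\}$. The stopping rule gives $V_s\le sQ/t$ for all $s\le t$. It also gives $Q\le2Y$, since either $Q=V_t\le\sum_sse_s^2$, or $t=T$ and $Q=T^2R^2$.

For $s\ge2$ let $n_s=\|\zeta_s-\bar\zeta_{s-1}\|$. Updating a weighted mean and variance gives
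$$\|\bar\zeta_s-\bar\zeta_{s-1}\|=\frac{2n_s}{s+1},\qquad\Delta V_s=\frac{s(s-1)}{s+1}n_s^2\ge\frac s3n_s^2 .$$
By the first identity, $\sum_{j=1}^s\|\zeta_j-\bar\zeta_s\|$ grows by at most $3n_s$ at step $s$. By the second, Cauchy–Schwarz, and summation by parts,
$$\sum_{s=2}^tn_s\le\Big(3\sum_{s=1}^ts^{-1/2}\sum_{s=2}^ts^{-1/2}\Delta V_s\Big)^{1/2}\le\sqrt{\frac{3Q}t}\sum_{s=1}^ts^{-1/2}\le2\sqrt{3Q}.$$
Therefore
$$\sum_{j=1}^te_j\le6\sqrt{3Q}+t\|\bar\zeta_t-z^1\|\le6\sqrt{6Y}+\sqrt{2Y}\le17\sqrt Y.$$

*Contraction.* If $T>1$, then $BT\le1/68$ and (3) gives $\mathcal E\le Y/2$. If $T=1$, then $\mathcal E=0$. As $Y\ge tTR^2/2$, inequality (2) gives $\|v^+-x^1\|^2\le(1-2t/\tau)R^2$. Hence $\|v^+-x^{t+1}\|\le R^+$, so the next radius is valid. The radii converge to $\tau\delta_x$, and the error during an epoch is at most $R+T\delta_x$. ∎

*Theorem 1:* Under Assumptions 1–3, one of the two algorithms, chosen from the constants alone, uses at most three queries per step and has floor at most
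$$C\,\delta_x\big(\kappa+K\min\{K,\ \sqrt\gamma,\ \sqrt\kappa+KB\}\big),$$
where $C$ is an absolute constant.

*Proof:* If $T>1$, then $\kappa T\le K^2/T$. Thus $\tau+T\le9\kappa+25K^2/T$ in all cases. Moreover, $K^2/T\le\min\{K^2,\,2K\sqrt\kappa+136K^2B\}$. Use Proposition 1 when $\sqrt\gamma$ attains the minimum, and Proposition 2 otherwise. ∎

## V. A LOWER BOUND FOR ALL QUERY ALGORITHMS

We first reduce the lower bound to a question about sparse matrices. A *skeleton* is a sequence of matrices $S_1,\dots,S_J$ of one size, together with vectors $x_1,\dots,x_J$. Put
$$y_k=S_kx_k,\qquad\ell_k=x_k+S_k^\top y_k,\qquad x_0=0,\qquad y_0=0.$$
The skeleton is *admissible* if $\|S_k\|\le K$ and the increments of $S_k$, $x_k$, and $y_k$ have norms at most $B$, $\delta_x$, and $\gamma\delta_x$, respectively.

Call the rows and columns *nodes*. A row and a column are adjacent at time $k$ if their entry in $S_k$ is nonzero. Let $P_0=\emptyset$, and let $P_k$ consist of the nodes within distance $q$, at time $k$, of $P_{k-1}\cup\operatorname{supp}\ell_k$. The *hidden mass* $H$ is the norm of $x_J$ restricted to the columns outside $P_{J-1}$.

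Chains that reveal one node per query are classical [14], [15], and rotational invariance is a known tool against randomized matrix-vector algorithms [16]. The next proposition adapts both to time-varying programs.

*Proposition 3:* Let $K\ge1$, and let an admissible skeleton have hidden mass $H$. For every $q$-query algorithm there is a finite-dimensional instance with linear costs, satisfying Assumptions 1 and 2, on which the floor is at least $H/2$ almost surely.

*Proof: Step 1 (cycles).* Before time 1, add steps with $x_k=0$ in which the matrix grows linearly from $0$ to $S_1$. These steps have $\ell_k=0$, so the sets $P_k$ stay empty. After time $J$, shrink first the vector and then the matrix linearly to $0$. With enough steps, the resulting cycle is admissible. Repeat it forever.

Let $n'$ be $q$ times the number of nodes times the cycle length, and fix a unit vector $e\in\mathbb R^{4n'}$. For every cycle and node $i$, draw an independent uniformly random orthogonal matrix $O_i$ of order $4n'$. Let $\hat S_k$ have blocks $S_k(i,j)O_iO_j^\top$, and let $\hat x_k$ have blocks $x_k(j)O_je$. Define $\hat y_k$ and $\hat\ell_k$ in the same way. All norms and identities are preserved.

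*Step 2 (the program).* Give each column block of $x$ to one user, and give a scalar $w$ to one more user. In rescaled units, take
$$f^k/\nu=2\Omega w-\hat\ell_k^\top x,\qquad\pm\hat S_kx/\sqrt2-w\mathbf 1/\sqrt m\le0,$$
where $m$ counts the constraints of both signs and $\Omega=\sqrt m\max_k\|y_k\|$. The constraint matrix has norm $\max\{\|S_k\|,1\}$, and $(0,1)$ is a Slater point. The map $F^k$ vanishes at
$$x=\hat x_k,\qquad w=-\Omega,\qquad y^\pm=\pm\hat y_k/\sqrt2+\Omega\mathbf 1/\sqrt m\ge0 .$$
The constraint values there equal $y^\pm$. Assumptions 1 and 2 thus hold with $X$ a large cube that does not depend on the $O_i$.

A query specifies a vector $z_i$ at each node, namely a block of $x$ or of $(y^+-y^-)/\sqrt2$. Its answer can be computed from the vectors
$$O_j\Big(\sum_{i\text{ adjacent to }j}S_k(i,j)\,O_i^\top z_i-\ell_k(j)e\Big).\tag{4}$$
Here $S_k(i,j)$ denotes the entry joining the two nodes, and $\ell_k(j)=0$ for rows.

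*Step 3 (what the queries reveal).* Condition on the algorithm's random choices and on earlier cycles. We maintain a subspace $\mathcal U$, initially zero, and a node set $P$, initially empty. Put $\mathcal U_i=\mathcal U+\mathbb Re$ for $i\in P$, and $\mathcal U_i=\mathcal U$ otherwise. We keep each $O_i$ revealed on $\mathcal U_i$.

Every revelation below is the image under $O_i$ or $O_i^\top$ of an already known vector. Conditionally on the record, the $O_i$ therefore remain independent and uniform subject to their restrictions to the $\mathcal U_i$.

Process a query node by node. If $z_i$ has a nonzero component orthogonal to $O_i\mathcal U_i$, normalize it and reveal its image $\xi$ under $O_i^\top$. This $\xi$ is uniform on the unit sphere of $\mathcal U_i^\perp$. Add it to $\mathcal U$. After all nodes are processed, each $O_i^\top z_i$ is a known vector in $\mathcal U_i$. Now add to $P$ its neighbors and $\operatorname{supp}\ell_k$. The record then determines (4).

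When the algorithm announces $v(J)$, we have $P\subseteq P_{J-1}$ and $\dim\mathcal U\le n'$. Each $\xi$ increases $\|\mathrm P_{\mathcal U}e\|^2$ by $\langle\xi,e\rangle^2$. This increase is zero if $i\in P$, and otherwise has conditional mean at most $1/(3n')$. By Markov's inequality, $\operatorname{dist}(e,\mathcal U)\ge\frac12$ with probability at least $\frac12$.

On that event, compose every $O_i$, $i\notin P$, with the reflection that fixes $\mathcal U$ and negates $\mathcal U^\perp$. This preserves the record and the conditional law, but moves $\hat x_J$ by at least $H$. So the error at time $J$ is at least $H/2$ with overall probability at least $\frac14$.

This bound holds conditionally on all earlier cycles. Almost surely, the error therefore reaches $H/2$ infinitely often. By Fubini's theorem, some fixed choice of all the rotations has the same property. ∎

The main construction is a chain with one extra column, the *hub*, which carries a constant fraction of the optimizer. The hub is attached only to the part of the chain that has not been reached. Its links fade just before the queries arrive, and this requires very little drift.

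*Proposition 4:* There is an absolute constant $C_0\ge1$ with the following property. For $h\ge1$, $a\ge60qh$, and $\delta>0$, some skeleton satisfies
$$\|S_k\|\le C_0a,\quad\|S_{k+1}-S_k\|\le\frac{C_0qh}a,\quad\|x_{k+1}-x_k\|\le\delta,\quad\|y_{k+1}-y_k\|\le C_0h^2\delta,\quad H\ge\frac{ah\delta}{C_0q}.$$

*Proof: Step 1 (the chain).* Let $J=\lfloor ah/(60q)\rfloor\ge1$, $n=2qJ$, and $\sigma=\sqrt{ah/10}$. Then $ah/60\le n\le ah/30$. Let $(a_i)_{i\in\mathbb Z}$ be $q$-periodic, with
$$a_i=a-(i-1)(h+1/h),\qquad1\le i\le q .$$
Thus $0.9a\le a_i-h\le a_i\le a$. We call the indices $(k-1)q+1,\dots,kq$ block $k$.

Let $G$ be the $(n+1)\times n$ matrix whose nonzero entries are $G(i,i)=a_i$ for $i\le n$ and $G(i,i+1)=-(a_i-h)$ for $i<n$. Then $(G\mathbf 1)_i=h$ for $i<n$. For $2\le i\le n$, the equation $(\mathbf 1+G^\top u)_i=0$ reads
$$1+a_iu_i-(a_{i-1}-h)u_{i-1}=0.\tag{5}$$
The constant sequence $h$ solves (5) except at the first index of each block. There the left side equals $q(h^2+1)$.

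Let $g$ solve (5) for all $i\ge1$, starting from $g_0=h$, and put $\omega=1-h/a$. Since $a_jg_j=(1-h/a_{j-1})a_{j-1}g_{j-1}-1$, induction gives $-a/h\le a_jg_j\le ah\omega^j$. Using $\sum_{j\ge1}\omega^{2j}\le a/(2h)$, we get
$$g_j^2\le1.25(h^2\omega^{2j}+1),\qquad\sum_{j=1}^n(1+g_j^2)\le2.25n+0.625ah\le0.7ah.\tag{6}$$
We may therefore define $\vartheta_k\ge\sigma$ by
$$\vartheta_k^2=(a_0-h)h-\sigma^2-\sum_{j=1}^{n-kq}(1+g_j^2).$$

*Step 2 (the skeleton).* Let $\bar x=(\mathbf 1,\sigma)\in\mathbb R^{n+1}$, so that $\sigma\le\|\bar x\|\le2\sigma$. For $1\le k\le J$, set
$$u^k=(\underbrace{h,\dots,h}_{kq},g_1,\dots,g_{n-kq},\vartheta_k),\qquad S_k=\Big[\,G\ \ \ \frac{u^k-G\mathbf 1}\sigma\,\Big],\qquad x_k=\frac{k\delta\,\bar x}{\|\bar x\|}.$$
The last column is the hub. We have $S_k\bar x=u^k$, so $\ell_k$ is a multiple of $\bar x+S_k^\top u^k$.

By (5), the first $n$ entries of this vector vanish, except at the first columns of blocks $1,\dots,k$. Summing (5) over $kq<i\le n$ gives
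$$\langle G\mathbf 1,u^k\rangle=kqh^2+(a_0-h)h-(n-kq)=\|u^k\|^2+\sigma^2 .$$
Hence the hub entry vanishes too.

The matrix $G$ links the nodes in a path: column 1, row 1, column 2, row 2, and so on. At time $k$, the hub is adjacent to no row of index at most $kq$. Row $kq$ lies $2q-1\ge q$ steps beyond the first column of block $k$. By induction, $P_k$ lies within the first $k$ blocks. The hub is never reached, and so $H\ge J\delta/2\ge ah\delta/(240q)$.

*Step 3 (the drifts).* For $k<J$, let $D=u^{k+1}-u^k$. It vanishes up to index $kq$, and $aD_{kq+1}=q(h^2+1)$. For $kq+1<i\le n$, both vectors solve (5). Thus
$$|a_iD_i|\le2qh^2\omega^{i-kq-1},\qquad kq<i\le n.$$
The first $n$ entries of $D$ therefore have squared norm $O(q^2h^3/a)=O((\sigma qh/a)^2)$.

The difference $\vartheta_{k+1}^2-\vartheta_k^2$ is a sum of $q$ terms $1+g_j^2$ with $j>n/2$. For these $j$, we have $h^2\omega^{2j}\le ah/(2j)\le60$. By (6), the last entry of $D$ is $O(q/\sigma)=O(\sigma qh/a)$. Consequently,
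$$\|S_{k+1}-S_k\|=\|D\|/\sigma=O(qh/a).$$

Finally, $\|u^k\|^2\le nh^2+ah=O(\sigma^2h^2)$, $\|G\|\le2a$, and $\|G\mathbf 1\|\le h\sqrt n+a$. As $\sigma\ge1$, this gives $\|S_k\|=O(a)$. It also gives $\|y_1\|=O(h\delta)$ and
$$\|y_{k+1}-y_k\|\le\frac\delta\sigma\big(\|u^{k+1}\|+J\|D\|\big)=O(h^2\delta).\qquad∎$$

*Theorem 2:* Let the constants satisfy Assumption 3, and let $q\ge1$. For every $q$-query algorithm there is a finite-dimensional instance, satisfying Assumptions 1 and 2, on which the floor is almost surely at least
$$\frac c{q^2}\,\delta_x\big(\kappa+K\min\{K,\ \sqrt\gamma,\ 1+KB\}\big),$$
where $c>0$ is an absolute constant.

*Proof:* It suffices to obtain the two summands separately. Put $\theta=\min\{K,\sqrt\gamma,KB\}$ and
$$a=K/C_0,\qquad\delta=\delta_x/C_0,\qquad h=\theta/(60C_0^2q).$$
If $h\ge1$, Proposition 4 gives an admissible skeleton with $H\ge K\theta\delta_x/(60C_0^5q^2)$.

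If $h<1$, use a constant $n\times n$ matrix $S$, where $n=\max\{1,\lfloor K/4\rfloor\}$. Its nonzero entries are $S(i,i)=2(n-i)+1$ and $S(i,i+1)=-2(n-i)$. Then $\|S\|\le4n-3\le K$, $S\mathbf 1=\mathbf 1$, and $\mathbf 1+S^\top\mathbf 1$ is supported on column 1. Take $x_k=k\delta_x\mathbf 1/\sqrt n$ and $J=\lceil n/q\rceil$. This skeleton is admissible because $\gamma\ge1$. Since $(J-1)q<n$, at least $n/3$ columns lie outside $P_{J-1}$. Thus $H\ge K\delta_x/(14q)$.

In both cases $H\ge c'K(1+\theta)\delta_x/q^2$ for an absolute $c'>0$. Proposition 3 gives the second summand.

The first summand matters only if $\kappa\ge2$. Take the skeleton just constructed, with $(K,B,\gamma,q)$ replaced by $(\sqrt{\kappa-1},1,\kappa,2q)$. Its hidden mass is at least $c'(\kappa-1)\delta_x/(4q^2)$. In Step 2 of Proposition 3, use instead the cost $\nu(\frac12\|\hat S_kx\|^2-\hat\ell_k^\top x)$ and the single constraint $-1\le0$. This cost has an $L$-Lipschitz gradient, and the regularized optimizer is $\hat x_k$. Each query can be answered by two evaluations of (4), so Step 3 applies unchanged. ∎

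*Corollary 1:* Fix $q\ge3$ and let Assumptions 1–3 hold. Suppose that $\delta_A\ge\min\{\sqrt{\nu\epsilon},\ \epsilon\sqrt{L\nu}/M\}$, which is automatic for linear costs. Then the optimal dimension-free floor of $q$-query algorithms has order
$$\delta_x\big(\kappa+K\min\{K,\ \sqrt\gamma,\ 1+KB\}\big).$$

*Proof:* The condition gives $KB\ge K$ or $1+KB\ge\sqrt\kappa$. In either case, Theorems 1 and 2 match. ∎

*Remark 1:* Theorem 2 concerns gradients of the current program. It does not restrict users who can keep evaluating old programs indefinitely. When $\delta_A=2M$, however, it remains true if the previous $p$ programs may also be queried, with $c$ depending on $p$.

To see this, take $a\ge120(p+1)qh$ in Proposition 4. At time $k\le J-p$, use $u^{k+p}$, and continue the arithmetic progression $a_i$ of block $k+p$ backwards through block $k$. This leaves $G\mathbf 1$ unchanged and keeps $a_i\le2a$. The vector $\ell_k$ is still supported on the first columns of blocks $1,\dots,k$. No program available at time $k$ links the hub to those blocks. Up to constants, only the bound on the matrix drift is lost, and it is not needed. The remaining arguments are the same.

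*Remark 2:* Algorithm 1, and Algorithm 2 with $T=1$, need only two queries per program. Holding every second program for two steps turns them into distributed methods with one round per step, at the cost of doubling the drifts. By Remark 1, under Assumptions 1–3 with $\delta_A=2M$, the order $\delta_x(\kappa+K\min\{K,\sqrt\gamma\})$ is therefore also optimal for one query per step and any fixed $p\ge1$.

## VI. CASE STUDY

Take linear costs, $M=1$, and $\nu=\epsilon\le1$. Corollary 1 gives the following orders for the optimal floor divided by $\delta_x$.

| Matrix drift | $\delta_d=\delta_x$ | $\delta_d$ unrestricted |
|---|---|---|
| $\delta_A\le\epsilon^2$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| $\epsilon^2\le\delta_A\le\epsilon^{3/2}$ | $\delta_A\epsilon^{-3}$ | $\delta_A\epsilon^{-3}$ |
| $\epsilon^{3/2}\le\delta_A\le\epsilon$ | $\epsilon^{-3/2}$ | $\delta_A\epsilon^{-3}$ |
| $\delta_A\ge\epsilon$ | $\epsilon^{-3/2}$ | $\epsilon^{-2}$ |

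For $\delta_d=\delta_x$, the guarantee of [1] has order $\epsilon^{-3}$ in every row. Any fixed matrix drift falls in the last row once the regularization is small. There, the assumption on constraint values introduced in [1] is what makes any acceleration possible.

Two cases remain open. One is $\gamma<1$. The other is that of curved costs with an almost constant matrix, where Theorems 1 and 2 can differ by a factor of order $\sqrt\kappa$.

## REFERENCES

[1] A. Simonetto and G. Leus, "Double smoothing for time-varying distributed multiuser optimization," *Proc. IEEE GlobalSIP*, 2014.

[2] J. Koshal, A. Nedić, and U. V. Shanbhag, "Multiuser optimization: Distributed algorithms and error analysis," *SIAM J. Optim.*, vol. 21, 2011.

[3] O. Devolder, F. Glineur, and Yu. Nesterov, "Double smoothing technique for large-scale linearly constrained convex optimization," *SIAM J. Optim.*, vol. 22, 2012.

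[4] A. Bernstein, E. Dall'Anese, and A. Simonetto, "Online primal-dual methods with measurement feedback for time-varying convex optimization," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[5] Y. Tang, E. Dall'Anese, A. Bernstein, and S. Low, "Running primal-dual gradient method for time-varying nonconvex problems," arXiv:1812.00613.

[6] H. Hadiji, S. Sachs, and C. Guzmán, "Tracking solutions of time-varying variational inequalities," arXiv:2406.14059.

[7] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400.

[8] D. Pasechnyuk-Vilensky and M. Takáč, "Chebyshev-exact acceleration under Hessian variation, I: Sine-Jacobi method," arXiv:2606.16671.

[9] D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin, and A. Gasnikov, "Accelerated consensus and decentralized optimization over slowly varying networks," arXiv:2609.33824.

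[10] T. Kamijima, N. Marumo, and A. Takeda, "Accelerated proximal gradient method for non-strongly convex time-varying optimization," arXiv:2610.11425.

[11] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, 1976.

[12] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, vol. 40, 2011.

[13] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," *Proc. ICML*, 2017.

[14] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[15] J. Zhang, M. Hong, and S. Zhang, "On lower iteration complexity bounds for the convex concave saddle point problems," *Math. Program.*, vol. 194, 2022.

[16] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," *Proc. IEEE FOCS*, 2023.
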